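# The points that greedy importance sampling cannot reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy importance sampling follows each draw from a proposal distribution $Q$ with a steepest ascent, in order to reach points that matter to the expectation of $f\ge0$ under $P$. We ask how many points such a search can enter at all. We prove that on any finite product space, under any objective, each point that can be entered can be matched to its own neighbor that cannot. Consequently no choice of objective, search depth or auxiliary weights reduces the second moment of importance sampling by more than a factor $1+L$, where $L$ bounds the factor by which $(fP)^2/Q$ changes in one move. This ceiling is sharp and does not depend on the dimension. It requires that ties be broken in a fixed order, and we give a problem on which another tie rule turns exponential variance into zero variance. For positive graphical models of bounded degree we show further that a search arriving at a typical point can have changed only boundedly many variables. We then extend the analysis to the continuous case.

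## 1 Introduction

Importance sampling is one of the simplest tools for approximate inference in graphical models, but its variance usually grows exponentially with the number of variables. One family of remedies moves each draw along a deterministic trajectory and reweights the points it visits. Greedy importance sampling, introduced by Schuurmans [Sch99] and developed by Schuurmans and Southey [SS00], uses steepest ascent among local neighbors. Later methods use flows or invertible maps [RV19, TJL+21]. For flows on a torus, a suitably chosen gradient field can even give zero variance [CV22].

Much less is known about the greedy method. It is unbiased for a wide class of auxiliary weights, and its variance analysis was left open in [SS00]. Subsequent work improved the weights and reported gains on Markov random fields [SSG02]. One might hope that good weights, a deep search and a well designed objective would remove the exponential dependence on dimension.

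In this paper we study an object that appears in [SS00] only as a special case of the weight formula: the points whose inward branching factor is zero. We call them *leaves*. A leaf enters the sample only when the proposal draws it, so search can do nothing for it. How rare can the leaves be, and can they be kept out of the important regions?

We show that the leaves make up at least half of the domain, whatever the objective, and that they are interleaved with the other points everywhere. As a result, a search of unlimited depth obeys a ceiling on variance reduction that a single step can already approach.

The closest earlier results come from outside Monte Carlo inference. The fraction of leaves is the "jamming" of a gradient network, which has been studied for random objectives [TB04] and minimized numerically [Gul07]. We observe that, in the absence of ties, the leaves form a *zero forcing set* of the neighborhood graph. The minimum size of such a set is $2^{n-1}$ for the hypercube [AIM08, Alo08] and $(q^n+(q-2)^n)/2$ for the Hamming graph on $q$ symbols [ASZ23]. We borrow the linear algebraic method of these papers. However, a count of the leaves does not bound the variance, which is typically carried by an exponentially small part of the domain. Our matching theorem supplies the missing local information. We know of no earlier version of it, nor of any comparable lower bound for greedy importance sampling.

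We begin with the discrete case. Section 2 recalls the procedure, Section 3 proves the matching theorem, and Section 4 derives the bounds on variance and sample size. Section 5 tests these bounds on two exactly solvable examples. Section 6 gives a stronger result for graphical models, whose proof is in the appendix. Section 7 treats the continuous case, including the Gaussian benchmark of [SS00].

## 2 Greedy importance sampling

Let $X=X_1\times\cdots\times X_n$, where each $X_v$ is finite with at least two elements. We wish to estimate $\mu=\sum_x f(x)P(x)>0$, where $f\ge0$, using a proposal $Q>0$. Write

$$\pi(x)=\frac{f(x)P(x)}{\mu},\qquad \rho(x)=\frac{\pi(x)}{Q(x)},\qquad \nu(x)=\frac{\pi(x)^2}{Q(x)},$$

and let $\nu(S)=\sum_{x\in S}\nu(x)$.

The search uses finitely many *move types* $i=1,2,\dots$. A move of type $i$ reassigns the variables in a nonempty set $C_i$ arbitrarily, and these sets cover all the variables. Single variable moves, $C_i=\{i\}$, are the usual choice. Distinct points $y,x$ are *neighbors* if some move leads from $y$ to $x$, and $i(y,x)$ denotes the smallest type of such a move.

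Fix an objective $h:X\to\mathbb R$. The choice in [SS00] is $|fP|$, but we allow any function. From $y$ the search moves to the neighbor $x$ with the largest $h(x)$, provided $h(x)>h(y)$. We then call $y$ a *predecessor* of $x$.

Ties go to the smallest $i(y,x)$, and then to the earliest point in a fixed ordering of $X$. This is what happens when a program loops over variables and values and keeps the first best neighbor. Breaking ties by a fixed ordering of $X$ alone is also covered, since it amounts to perturbing $h$.

> **Greedy importance sampling (GIS)**
> - Draw $y_1,\dots,y_N$ independently from $Q$.
> - For each draw $y$, let the block $B_y$ be an initial segment of the search path from $y$, of a length determined by $y$.
> - Compute $\sum_{x\in B_y}\alpha(y,x)f(x)P(x)/Q(y)$.
> - Report the average of these $N$ sums.

Figure 1: The procedure of [SS00], with arbitrary objective, depth and weights

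As in [SS00], the auxiliary weights must satisfy

$$\alpha(y,x)\ge0,\qquad \sum_{y:\,x\in B_y}\alpha(y,x)=1\quad\text{for every }x.\tag{1}$$

They may depend on the whole problem, and we ignore the cost of computing them. Relative to $\mu$, one search contributes

$$W(y)=\sum_{x\in B_y}\alpha(y,x)\frac{\pi(x)}{Q(y)}.$$

By (1), the expected contribution of each point $x$ is $\pi(x)$, so $\mathrm E_QW=1$. We write $M_{GIS}=\mathrm E_QW^2$, so the estimate has variance $\mu^2(M_{GIS}-1)/N$. Ordinary importance sampling (IS) is the case $B_y=\{y\}$, with $M_{IS}=\nu(X)$.

## 3 Leaves of the search

Let $Z$ be the set of leaves, the points with no predecessor, and let $U=X\setminus Z$.

**Theorem 1** *For every objective $h$ there is an injection $U\to Z$ that sends each point to one of its neighbors.*

This matching need not follow the search paths, since a point's predecessors may all lie in $U$. We obtain it from a lemma that applies to any finite domain with numbered move types, and which we use again in Section 7.

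**Lemma 1** *Let $A_1,A_2,\dots$ be commuting $X\times X$ matrices, one for each move type, over a field of prime characteristic $\ell$. Suppose that $A_i^\ell=0$, and that for $x\ne y$ we have $A_i(y,x)\neq0$ exactly when a move of type $i$ leads from $y$ to $x$. Then there is an injection*

$$U\to Z\times\{1,\dots,\ell-1\},\qquad x\mapsto(z,j),$$

*such that $x$ is at most $j$ moves from $z$.*

**Proof** Adjoin an indeterminate $t$ and work over the field of rational functions in $t$. Let $\operatorname{ord}$ denote the order of vanishing at $t=0$. Put $A=\sum_it^iA_i$. Since the summands commute and the characteristic is $\ell$,

$$A^\ell=\sum_it^{i\ell}A_i^\ell=0.$$

An off-diagonal entry $A(y,x)$ is nonzero exactly when $x$ is a neighbor of $y$, and its order is then $i(y,x)$.

We first show that

$$w\text{ supported on }U\ \text{ and }\ Aw=0\quad\Longrightarrow\quad w=0.\tag{2}$$

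Suppose $w\ne0$. Choose $x$ in its support with the smallest $h(x)$. Break ties by the smallest $\operatorname{ord}w(x)$, and then by taking the latest point in the ordering of $X$. Let $y$ be a predecessor of $x$. Since $h(y)<h(x)$, we have $w(y)=0$.

Let $x'$ be any other neighbor of $y$ in the support of $w$. Our choice gives $h(x')\ge h(x)$ and the search's choice gives $h(x')\le h(x)$, so the two points are tied. Hence $\operatorname{ord}w(x')\ge\operatorname{ord}w(x)$ and $i(y,x')\ge i(y,x)$. If both were equalities, $x'$ would come before $x$ in the ordering and the search would have preferred it. So in the sum $(Aw)(y)$, the term $A(y,x)w(x)$ has strictly smaller order than every other nonzero term. It cannot cancel, which proves (2).

Now consider, on vectors supported on $U$, the linear map

$$w\ \mapsto\ \big((Aw)|_Z,\ (A^2w)|_Z,\ \dots,\ (A^{\ell-1}w)|_Z\big).$$

If the image of $w$ is zero, then $w,Aw,\dots,A^{\ell-1}w$ are all supported on $U$. Starting from $A^\ell w=0$ and applying (2) repeatedly gives $A^{\ell-1}w=0$, and finally $w=0$. So the map is injective.

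Its matrix has columns $x\in U$, rows $(z,j)$ and entries $A^j(z,x)$. Some $|U|\times|U|$ minor is nonzero, and so is some term in the expansion of that determinant. This term assigns to each $x$ its own row $(z,j)$ with $A^j(z,x)\ne0$. Such an entry can be nonzero only if $x$ is at most $j$ moves from $z$. $\square$

**Proof of Theorem 1** We use the field $\{0,1,\omega,\omega^2\}$ of characteristic 2. For each variable $v$ choose nonzero elements $c_v(b)$, $b\in X_v$, that sum to zero. If $|X_v|$ is even, take them all equal to 1. If it is odd, take one $\omega$, one $\omega^2$ and the rest 1.

The $X_v\times X_v$ matrix $J_v(a,b)=c_v(b)$ has no zero entry, and $J_v^2=0$. Let $A_i$ be the tensor product with factor $J_v$ for $v\in C_i$ and the identity elsewhere. These matrices commute, square to zero, and have the required pattern. Lemma 1 with $\ell=2$ gives the result. $\square$

To place this result, recall that a set of colored vertices is zero forcing if the whole graph can be colored by repeatedly coloring the only uncolored neighbor of a colored vertex. When $h$ has no ties, $Z$ is zero forcing, because $U$ can be colored in increasing order of $h$. Conversely, any zero forcing set contains the leaves of the objective that ranks points by their time of coloring. So Theorem 1 also shows that, in these graphs, the complement of every zero forcing set can be matched into it.

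Without ties, (2) is the nullity argument of [AIM08, Alo08]. Our matrices extend the square-zero matrices used for even alphabets in [ASZ23]. Extracting local information from the square of such a matrix is in the spirit of [Hua19].

## 4 Variance and sample size

The ceiling on variance reduction now follows in a few lines.

**Theorem 2** *Suppose $\nu(x)\le L\,\nu(y)$ for all neighbors $x,y$. Then for every objective, every search depth and all weights satisfying (1),*

$$M_{GIS}\ \ge\ \frac{M_{IS}}{1+L}.$$

**Proof** A leaf $z$ lies in no block but its own, so (1) forces $\alpha(z,z)=1$. The other terms of $W(z)$ are nonnegative, so $W(z)\ge\rho(z)$. Therefore

$$M_{GIS}\ \ge\ \sum_{z\in Z}Q(z)\rho(z)^2\ =\ \nu(Z).$$

Theorem 1 gives $\nu(U)\le L\nu(Z)$, and so $M_{IS}=\nu(Z)+\nu(U)\le(1+L)\nu(Z)$. $\square$

If the ratio condition holds only for $x$ in a set $X'$, the same proof gives $M_{GIS}\ge\nu(X')/(1+L)$.

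For example, consider estimating the probability of evidence in a Bayesian network by likelihood weighting. Here $P=Q$ is the proposal and $f$ is the likelihood. Suppose all table entries are at least $\eta$ and each variable has at most $d$ children. Changing one variable affects its own table, which enters $\nu$ once, and its children's tables, which enter at most twice. So $L\le\eta^{-(2d+1)}$ for single variable moves, however large the network is.

Variance can greatly overstate the number of samples that an estimator needs [CD18], so we also consider absolute error. Let $e_{IS}(N)$ and $e_{GIS}(N)$ denote $\mathrm E|\hat\mu/\mu-1|$ with $N$ starting points. The next lemma adapts the truncation argument of [CD18], and holds for arbitrary blocks satisfying (1).

**Lemma 2** *Suppose each $x$ in a set $Y$ satisfies $Q\{y:x\in B_y\}\le S\,Q(x)$. Then for every $\lambda>0$,*

$$e_{IS}(N)\le2\pi\{\rho>\lambda\}+\sqrt{\lambda/N},\qquad e_{GIS}(N)\ge2\pi\big(Y\cap\{\rho>\lambda\}\big)-\frac{2NS}{\lambda}.$$

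**Proof** For the first bound, split $\rho$ according to whether $\rho\le\lambda$. The lower part has variance at most $\lambda\,\mathrm E_Q\rho=\lambda$. The upper part is nonnegative with mean $\pi\{\rho>\lambda\}$, and contributes at most twice this amount.

For the second, let $D=Y\cap\{\rho>\lambda\}$ and let $H$ be the event that some sampled block meets $D$. Then $\Pr(H)\le NS\,Q(D)\le NS/\lambda$. Let $I=\hat\mu/\mu$, and let $I'\ge0$ be the part of $I$ contributed by points outside $D$. We have $\mathrm EI'=1-\pi(D)$, and $I=I'$ outside $H$. Since $\mathrm EI=1$,

$$\mathrm E|I-1|=2\,\mathrm E(1-I)_+\ \ge\ 2\,\mathrm E(1-I'-\mathbf 1_H)=2\pi(D)-2\Pr(H).\qquad\square$$

**Corollary 1** *Suppose $\pi$ and $\rho$ each change by a factor of at most $K$ in one move. If $e_{GIS}(N)\le\delta$, then $e_{IS}(N')\le(2K+3)\delta$ for all $N'\ge2KN/\delta^3$.*

**Proof** Lemma 2 with $Y=Z$, $S=1$ and $\lambda=2N/\delta$ gives $\pi(Z\cap\{\rho>\lambda\})\le\delta$. A point with $\rho>K\lambda$ either lies in $Z\cap\{\rho>\lambda\}$ or is matched to a point of that set. Hence $\pi\{\rho>K\lambda\}\le(1+K)\delta$. Now apply the first bound of Lemma 2 with threshold $K\lambda$. $\square$

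Finally, consider the *indirect* (self-normalized) estimator. Take $f=1$, and fix the search and the weights $w_y(x)=\alpha(y,x)P(x)/Q(y)$, with $w_y=0$ outside $B_y$. The expectation of a function $g$ is estimated by its weighted sum divided by the total weight. Cancellation within blocks can help a particular $g$, but it does not raise the ceiling on average. Let $\bar V$ be the asymptotic variance, averaged over all $g:X\to\{-1,1\}$. Note that all these functions share the objective $|gP|=P$.

**Corollary 2** *Suppose $P$ and $\nu$ change by factors of at most $K$ and $L$ in one move. Then $\bar V_{GIS}\ge(1-o(1))\,\bar V_{IS}/(1+L)$ as $n\to\infty$ with $K$ fixed.*

**Proof** Put $s_y=\sum_xw_y(x)$. By the delta method the asymptotic variance is $\mathrm E_Q\langle w_y-s_yP,\,g\rangle^2$, so $\bar V=\mathrm E_Q\|w_y-s_yP\|_2^2$.

For a leaf $z$, the restriction of $w_z$ to $Z$ has the single nonzero entry $\rho(z)$. Its squared distance from the line spanned by $P|_Z$ is at least $(1-\theta)\rho(z)^2$, where $\theta=(\max P)^2/\sum_{z\in Z}P(z)^2$. Thus $\bar V_{GIS}\ge(1-\theta)\nu(Z)\ge(1-\theta)M_{IS}/(1+L)$. Expanding the square also gives $\bar V_{IS}\le(1+\max P)M_{IS}$.

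By changing each subset of the variables at a mode, we find that $\max P\le(1+K^{-1})^{-n}$ and $\sum_xP(x)^2\ge(\max P)^2(1+K^{-2})^n$. By Theorem 1 the leaves carry at least a fraction $1/(1+K^2)$ of the last sum. So $\theta\to0$ and $\max P\to0$. $\square$

## 5 Examples

Our first example shows that the constant in Theorem 2 cannot be improved. Fix $L>1$ and let $X=\{0,1\}$, $f=1$ and $h(1)>h(0)$. Put

$$P(1)=\delta,\qquad \frac{Q(1)}{Q(0)}=\frac{\delta^2}{(1-\delta)^2L},\qquad 0<\delta\le\frac L{1+L}.$$

Then $\nu(1)=L\nu(0)$ and $Q(1)\le P(1)$. The weights $\alpha(0,0)=1$, $\alpha(1,1)=Q(1)/P(1)$ and $\alpha(0,1)=1-\alpha(1,1)$ make $W$ identically 1. Meanwhile $M_{IS}\ge(1+L)(1-\delta)^2$, so the gain tends to $1+L$ as $\delta\to0$.

Taking $\delta$ just above $1/2$ shows that the ceiling is tight within a factor of four even for the original objective $h=fP$. Both examples extend to any dimension by adding independent uniform variables.

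Our second example shows that the assumption on ties is needed. Let $X=\{0,1\}^n$ with single variable moves, and let $|x|$ count the ones in $x$. Put

$$f=1,\qquad h=P,\qquad P(x)=\frac{2^{|x|}}{3^n},\qquad Q(x)=\frac{2^{n-|x|}}{3^n}.$$

Here $L=8$ and $M_{IS}=(3/2)^n$. All changes of a 0 to a 1 are tied.

Suppose we break these ties by the bracket rule of Greene and Kleitman [GK76]. Read 0 as a left bracket and 1 as a right bracket, and pair the brackets in the usual way. The unpaired symbols form a word $1^a0^b$. Change the leftmost unpaired 0, or the leftmost 0 if none is unpaired. Changing the leftmost unpaired 0 does not affect the pairing.

If $|y|<n/2$ then $a<b$, and after $b-a$ steps the search reaches the point $y^*$ with the same pairs and unpaired word $1^b0^a$. The map $y\mapsto y^*$ is a bijection from $\{|y|<n/2\}$ to $\{|x|>n/2\}$. Since $|y^*|=n-|y|$, we have $P(y^*)=Q(y)$ and $Q(y^*)=P(y)$. Run every search to its end and set

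$$\alpha(y^*,y^*)=\frac{Q(y^*)}{P(y^*)},\qquad\alpha(y,y^*)=1-\frac{Q(y^*)}{P(y^*)},\qquad\alpha(x,x)=1\ \text{ if }|x|\le n/2,$$

with all other weights zero. These satisfy (1). Clearly $W(x)=1$ for $|x|\ge n/2$, and for $|y|<n/2$,

$$W(y)=\frac{P(y)+P(y^*)-Q(y^*)}{Q(y)}=1.$$

| Method | Variance with one starting point |
|---|---|
| IS | $(3/2)^n-1$ |
| GIS, ties in a fixed order, any weights | at least $(3/2)^n/9-1$ |
| GIS, ties by the bracket rule, weights above | $0$ |

Table 1: Exact values and a lower bound for the second example

Table 1 summarizes the outcome. A deterministic uphill search can therefore be perfect. By Theorem 2, for $n\ge6$ no objective without ties has this search as its steepest ascent. The obstruction comes from choosing every step by one ranking of the domain.

## 6 Graphical models

Theorem 1 shows that a constant share of the mass is out of reach. This leaves two hopes. The search might help greatly with the remaining mass. Also, every leaf next to a search path has been evaluated, and could be added to the block. We now show that neither gives an exponential gain in a positive graphical model of bounded degree.

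We use single variable moves and the objective $h=\log\pi$, which produces the same search as $fP$. Let $x^{v\leftarrow b}$ be $x$ with variable $v$ set to $b$. Define the *gain* of a move and the *influence* of a variable by

$$g_x(v,b)=h(x^{v\leftarrow b})-h(x),\qquad G_v=\max_{x,b}g_x(v,b).$$

List the variables as $v_1,\dots,v_n$ in decreasing order of influence, with smaller indices first among equals. Call a distribution *$\eta$-positive* if every value of every variable has conditional probability at least $\eta$ given all the other variables.

**Theorem 3** *Let $\pi$ be an $\eta$-positive Markov random field on a graph of maximum degree at most $\Delta$, with all influences at least $\gamma>0$. For each integer $r\ge0$ there are $C,c>0$, depending only on $\Delta,\eta,\gamma,r$, with the following property. For every $k\le n$ there is a set $Y$ with $\pi(Y)\ge1-Ce^{-ck}$ such that any search path, of any length, that ends within Hamming distance $r$ of $Y$ changes only the variables $v_1,\dots,v_k$.*

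Here a path may end at any step. The proof is given in the appendix. In effect, for typical points the search can do no more than sum out a bounded number of variables chosen in advance.

**Corollary 3** *Suppose in addition that $Q$ is $\eta$-positive. Allow $B_y$ to be any set of points within Hamming distance $r$ of the search path from $y$, with any weights satisfying (1). There is a constant $C'=C'(\Delta,\eta,\gamma,r)$ such that for $0<\delta<1$,*

$$e_{IS}(N')\le e_{GIS}(N)+\delta\qquad\text{whenever}\qquad N'\ge(2/\delta)^{C'}(n+1)^rN.$$

**Proof** Choose $k=O(\log(2/\delta))$ so that $\pi(Y)\ge1-\delta/5$. If this would exceed $n$, take $k=n$ and $Y=X$. If $x\in Y$ lies in $B_y$, then $y$ differs from $x$ only on $v_1,\dots,v_k$ and at most $r$ other variables. There are at most $(n+1)^r$ choices for the latter. For each choice, $\eta$-positivity bounds the total $Q$-probability of such $y$ by $\eta^{-k-r}Q(x)$.

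So Lemma 2 applies with $S=(n+1)^r\eta^{-k-r}$. Taking $\lambda=5NS/\delta$ gives $e_{GIS}(N)\ge2\pi\{\rho>\lambda\}-4\delta/5$. It also gives $e_{IS}(N')\le2\pi\{\rho>\lambda\}+\delta/5$ once $N'\ge25\lambda/\delta^2$. $\square$

For the original blocks ($r=0$), ordinary importance sampling thus matches any error level of GIS, up to $\delta$, at a cost factor independent of $n$. Recycling all the evaluated neighbors ($r=1$) adds only a factor of order $n$.

## 7 Continuous case

The continuous procedure of [SS00] takes steps of size $\epsilon$ parallel to the axes. Now $P$ and $Q$ are densities, $\nu(S)$ is an integral, and all functions are assumed measurable. A move of type $i$ adds $\pm\epsilon$ to coordinate $i$. Ties and weights are treated as before.

We first consider a box, with moves that leave it disallowed.

**Theorem 4** *Let $X$ be a product of half-open intervals of length at most $\ell\epsilon$, where $\ell$ is prime. Suppose $\nu(x)\le L\nu(y)$ for all neighbors. Then in every dimension, and for every objective, depth and choice of weights,*

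$$M_{GIS}\ \ge\ \frac{M_{IS}}{1+L+\cdots+L^{\ell-1}}.$$

**Proof** A search never leaves its coset of $\epsilon\mathbb Z^n$. Each coset meets the box in a finite grid with at most $\ell$ points along each axis.

For an axis with $d+1\le\ell$ points, consider the operator $D=(u+v)(\partial_u-\partial_v)$ on homogeneous polynomials of degree $d$ over $\mathbb F_\ell$. In the basis $m_k=u^kv^{d-k}$,

$$Dm_k=k\,m_{k-1}+(2k-d)\,m_k-(d-k)\,m_{k+1}.$$

This matrix is tridiagonal, and all entries next to the diagonal are nonzero because $d<\ell$. Moreover $D$ sends $u^k(u+v)^{d-k}$ to $k\,u^{k-1}(u+v)^{d-k+1}$, so $D^{d+1}=0$.

Let $A_i$ act as $D$ on axis $i$ and as the identity on the other axes. Lemma 1 shows that, on each grid,

$$\sum_{x\in U}\nu(x)\le(L+\cdots+L^{\ell-1})\sum_{z\in Z}\nu(z).$$

Integrating over coset representatives in $[0,\epsilon)^n$ gives the same inequality between $\nu(U)$ and $\nu(Z)$. As in Theorem 2, $M_{GIS}\ge\nu(Z)$. $\square$

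On all of $\mathbb R^n$ there may be no leaves. Nevertheless, we can bound the gain on the benchmark used in [SS00] to study scaling in dimension.

**Theorem 5** *Let $n\ge2$, $P=N(0,I)$ and $Q=N(0,\sigma^2I)$ with $\sigma\ge1$. Let $f=-\log P$ and $h=fP$. There is a constant $c=c(\sigma,\epsilon)>0$ such that for every depth and choice of weights,*

$$M_{GIS}\ \ge\ c\,e^{-2\epsilon\sqrt{\log n}}\,M_{IS}.$$

**Proof** We have $f(x)=\frac n2\log(2\pi)+\frac12\|x\|^2>1$, where $\pi$ here is the numerical constant. So $h=fe^{-f}$ is strictly decreasing in $\|x\|$, and each step moves a coordinate of largest absolute value toward zero.

For $R>0$, let $E$ be the set of points with one coordinate satisfying $|x_i|>R+\epsilon$ and all others at most $R$ in absolute value. A predecessor of $x\in E$ cannot differ from it in a coordinate $j\ne i$, since that coordinate would still be smaller in absolute value than $x_i$. So the only predecessor is obtained by moving $x_i$ outward by $\epsilon$, and it lies in $E$ too.

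Hence the only starting points that reach $x$ are the points $x^{(k)}$, $k\ge0$, obtained by moving $x_i$ outward by $k\epsilon$. They satisfy

$$\sum_kQ(x^{(k)})\le Q(x)\sum_ke^{-k^2\epsilon^2/2\sigma^2}\le(1+2\sigma/\epsilon)\,Q(x).$$

Set $\alpha(y,x)=0$ for $x\notin B_y$. Drop the cross terms of $W^2$ and all points outside $E$, and translate each remaining integral. Then Cauchy–Schwarz and (1) give

$$M_{GIS}\ \ge\ \int_E\pi(x)^2\sum_k\frac{\alpha(x^{(k)},x)^2}{Q(x^{(k)})}\,dx\ \ge\ \int_E\frac{\pi(x)^2}{\sum_kQ(x^{(k)})}\,dx\ \ge\ \frac{\nu(E)}{1+2\sigma/\epsilon}.$$

It remains to estimate $\nu(E)$. Let $\phi$ be the density of $N(0,s^2I)$, where $s^{-2}=2-\sigma^{-2}\in[1,2)$. Then $\nu=\mu^{-2}(\sigma s)^nf^2\phi$. Since $f\ge n/2$ and $\int f^2\phi=O(n^2)$, the ratio $\nu(E)/M_{IS}$ is at least a constant times $\phi(E)$.

Let $\bar\Phi$ be the standard normal tail, and choose $R$ with $2\bar\Phi(R/s)=1/n$. Then $R/s\le\sqrt{2\log n}$. The normal hazard rate at $u\ge0$ is at most $u+1$, so

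$$\phi(E)=\Big(1-\frac1n\Big)^{n-1}\frac{\bar\Phi((R+\epsilon)/s)}{\bar\Phi(R/s)}\ \ge\ \exp\Big(-1-\frac\epsilon s\Big(\frac{R+\epsilon}s+1\Big)\Big).$$

Using $1/s\le\sqrt2$ completes the proof. $\square$

The experiments in [SS00] take $\sigma=6$, for which $M_{IS}$ is of order $(\sigma s)^n$ with $\sigma s=36/\sqrt{71}\approx4.27$. Greedy search removes at most a factor $n^{o(1)}$ of this, which is eventually less than the $2n$ evaluations made in a single step. This does not contradict the errors reported there, which concern the indirect estimator in at most 15 dimensions.

## 8 Conclusions

Steepest ascent on a finite product space leaves at least half the points without a predecessor, and no objective can move these points away from the important regions. This gives a sharp ceiling, independent of dimension, on what greedy importance sampling can gain. In positive graphical models of bounded degree the limitation extends to almost all of the mass, and survives recycling of the neighbors.

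The ceiling can still be high. At low temperature or with nearly deterministic tables $L$ is large, so substantial gains on peaked targets are consistent with our results. The constants in Theorem 3 are also very poor. Our bounds rely on nonnegative weights and, apart from Corollary 2, on a nonnegative integrand. They do not cover randomized searches or blocks that explore arbitrarily far backward along paths.

The example in Section 5 suggests a direction for further work. It would be useful to know which models with interacting variables admit an easily computed ascent rule, not induced by a single ranking, that has polynomial variance.

# A Appendix

We prove Theorem 3. The idea is that a typical point contains many local patterns, each of which shows that a move of very high gain was available at all earlier times. The search can then never have made a move of low gain.

Assume $\Delta\ge1$. The gain $g_x(v,b)$ depends on $x$ only through $v$ and the variables adjacent to it in the graph. For $v\ne w$, making two changes in either order gives

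$$g_{x^{v\leftarrow b}}(w,b')-g_x(w,b')=g_{x^{w\leftarrow b'}}(v,b)-g_x(v,b)\ \le\ G_v-g_x(v,b).\tag{3}$$

Thus a move whose gain is close to the influence of its variable can barely improve any other move.

**Choosing a threshold.** All influences lie between $\gamma$ and $\kappa\gamma$, where $\kappa=\gamma^{-1}\log(1/\eta)$. Put

$$D=(\Delta+1)^6,\qquad a=\frac{\eta^D}{8D},\qquad R=\Big\lceil\frac{2\kappa\Delta}a\Big\rceil.$$

Fix an integer $J\ge1$ with $(1+1/R)^J\ge\kappa$. We prove the theorem with $c=a/R^J$ and $C=e^{r+3}$.

Let $j_0=\lfloor k/R^J\rfloor$. If $aj_0<r+2$ then $Ce^{-ck}\ge1$, and we may take $Y=\emptyset$. Otherwise consider the ranks $j_0,Rj_0,\dots,R^Jj_0\le k$. Influence falls by a factor of at most $\kappa$ across these ranks. So one of them, $j\ge Rj_0$, satisfies

$$G_{v_{j/R}}\le(1+1/R)\,\tau,\qquad\text{where }\tau=G_{v_j}.$$

Call $v_1,\dots,v_{j/R}$ *heavy*. Every other variable has influence at most $(1+1/R)\tau$.

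Call a move *urgent* if its gain exceeds $\tau$, or if its gain equals $\tau$ and the index of its variable is at most that of $v_j$. The variables that have an urgent move in some configuration are exactly $v_1,\dots,v_j$. By the tie rule, the search makes an urgent move whenever one is available.

**Traps are common.** Let $N_d(u)$ be the set of variables within graph distance $d$ of $u$, and call $N_2(u)\setminus N_1(u)$ the *shell* of $u$. Since $|N_6(u)|\le D$, we can choose at least $j/D$ *centers* among $v_1,\dots,v_j$ whose sets $N_3(u)$ are disjoint.

Say that $x$ has a *trap* at a center $u$ if there is an urgent move at $u$, and every move at a variable in the shell of $u$ has nonnegative gain. This event depends only on the values in $N_3(u)$.

Whatever the values outside $N_2(u)$, some assignment to $N_2(u)$ creates a trap. Indeed, we first set $N_1(u)$ so that $u$ has an urgent move, and then set the shell to minimize $h$ given everything else. So under $\pi$, a trap has conditional probability at least $\eta^D$ given the values outside $N_2(u)$. Those values determine all the other trap events.

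The number of traps therefore stochastically dominates a binomial variable of mean at least $8aj$. Let $Y$ be the set of points with at least $4aj$ traps. The Chernoff bound gives

$$\pi(Y)\ge1-e^{-aj}\ge1-Ce^{-ck}.$$

A point within Hamming distance $r$ of $Y$ has at least $4aj-r$ traps.

**Lemma 3** *If $x$ has at least $4aj-r$ traps, then every search path ending at $x$ consists of urgent moves.*

**Proof** Suppose not. Let $y\to z$ be the last move on the path that is not urgent. It is followed by $T\ge0$ urgent moves from $z$ to $x$, which we call the final stretch.

Only $v_1,\dots,v_j$ change in the final stretch, so $T\tau\le h(x)-h(z)\le j\kappa\gamma$. Hence $T\le\kappa j$.

Call a variable *disturbed* if it is adjacent to a heavy variable, or if the variables adjacent to it make at least $R$ moves in total during the final stretch. The number of disturbed variables is at most

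$$\frac{\Delta j}R+\frac{\Delta T}R\le\frac{2\kappa\Delta j}R\le aj.$$

Since $3aj-r\ge2$, at least two traps of $x$ have no disturbed variable in their shells. Let $u$ be the center of either one.

No variable $w$ in the shell of $u$ moves during the final stretch. Otherwise, consider its last move. Immediately afterward, returning $w$ to its previous value has gain at most $-\tau$. Only moves at adjacent variables alter this gain. There are fewer than $R$ of these, each urgent and made at a variable that is not heavy. By (3), each raises the gain by at most $\tau/R$. So the gain is still negative at $x$, contrary to the definition of a trap.

Because the shell is fixed, the gains at variables in $N_1(u)$ do not change until one of those variables moves. If one does move in the final stretch, the first such move is urgent and was already available at $z$. If none does, the urgent move at $u$ in $x$ was already available at $z$. In both cases $z$ has an urgent move in $N_1(u)$.

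This holds for two centers, whose sets $N_2(u)$ are disjoint. The points $y$ and $z$ differ in one variable, so they agree on at least one of these two sets. Hence an urgent move was available at $y$, and the move $y\to z$ was urgent. This is a contradiction. $\square$

Urgent moves change only $v_1,\dots,v_j$, and $j\le k$. Theorem 3 follows.
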